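\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage{algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assmp}{Assumption}
\newcommand{\x}{{\bm x}}
\newcommand{\z}{{\bm z}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\ba}{{\bm\alpha}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Computational Dichotomy for Variable Selection\\ with Power Series Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the $s$ relevant variables of a function in a reproducing kernel Hilbert space can be found efficiently among $d$ covariates. For power series kernels, the answer is decided by the growth of the kernel at infinity, even when all data lie in a cube.
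(1) If the kernel has exponential type zero, the variables are recovered exactly from $O(\log d)$ samples in time $O(d\log d)$, for every fixed $s$ and with interactions of any order.
(2) If the kernel has positive type, however small, the problem is at least as hard as learning a noisy parity of size $\Omega(s)$, which is believed to take time $d^{\Omega(s)}$.
Both classes contain universal kernels, and the exponential kernel is in the second. The dichotomy holds for homoscedastic regression and for density-ratio estimation, with covariates that are independent or have approximately known conditional laws. For regression with bounded noise and covariates of full support, it also holds under unknown dependence. There a linear program in the garrote parameter selects the variables without an irrepresentable condition.
\end{abstract}

\section{Introduction}

Finding the few covariates on which a nonlinear function depends is a basic task of nonparametric learning. It tells us, for instance, which measurements are needed to predict an outcome, or to correct a covariate shift between two populations. Matsui, Kumagai, Kanamori, Nishikimi and Kanamori~\cite{matsui} treated such problems together, by combining the non-negative garrote~\cite{breiman} with power series kernels~\cite{zwicknagl}. They proved selection consistency without an irrepresentable condition. Their theorem concerns a fixed dimension $d$ and the global minimizer of a non-convex problem, and they left efficient computation as future work. When $d$ is large, the main question is whether $s$ relevant variables can be found at all without searching through $d^{\Omega(s)}$ subsets.

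We show that this depends on the kernel, and we locate the boundary. As an example, take
\begin{equation}\label{eq:family}
k^{(a)}(\x,\z)=\prod_{j=1}^d\ \sum_{m=0}^\infty\frac{(x_jz_j)^m}{(m!)^a},\qquad a>0 .
\end{equation}
All these kernels are universal on $[-1,1]^d$, and $k^{(1)}$ is the exponential kernel used in~\cite{matsui}. For $a>2$, we select the variables exactly from $O(\log d)$ samples in time $O(d\log d)$. For $a\le2$, every algorithm needs time $d^{\Omega(s)}$ under the standard hypothesis on sparse noisy parities, even for uniformly distributed covariates. In general, the boundary lies at exponential type zero. Throughout, $s$ and the signal strength are fixed while $d$ grows.

Section~\ref{sec:setup} sets up the learning problems. Section~\ref{sec:method} describes the selection methods and defines the type of a kernel. The theorems are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} discusses their limits.

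\subsection{Related Work}

In linear models, the Lasso selects consistently under the irrepresentable condition~\cite{zhaoyu}. For nonparametric regression, Comminges and Dalalyan~\cite{cd} found tight conditions for consistency, using procedures that search over subsets. Efficient kernel methods include hierarchical kernel learning~\cite{bach} and derivative penalties~\cite{rosasco}. He, Wang and Lv~\cite{hwl} threshold the gradient of a kernel-ridge estimator in time linear in $d$. Their guarantee rests on a source condition, whose norm enters the bound and can grow with $d$.

Marginal screening~\cite{fanlv} is fast, but it usually assumes that each relevant variable has a marginal signal. The squared response was used to expose interactions by Andoni, Panigrahy, Valiant and Zhang~\cite{apvz} for sparse polynomials under product distributions, and by Fan, Kong, Li and Lv~\cite{fkll} for quadratic models. These are the closest predecessors of our first method, and we take the squaring from them. For polynomials one can argue through a leading coefficient, which a power series does not have. Xu, Chen and Lafferty~\cite{xcl} proved that additive screening is faithful for another infinite-dimensional class, the convex functions. Joshi, Misiakiewicz and Srebro~\cite{jms} expressed the statistical query complexity of a given sparse function under a product distribution through its leap and cover exponents. In their language, we ask for which kernels these exponents stay bounded over the whole space.

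For dependent covariates, our first method uses inverse propensity weights~\cite{hirano} to estimate a partial dependence function~\cite{friedman}. Knowledge of the conditional laws of the covariates is also the premise of model-X inference~\cite{candes}. Andoni, Dudeja, Hsu and Vodrahalli~\cite{adhv} recover a single monomial of correlated Gaussian variables. Our second method keeps only the samples with large responses, as Chen and Meka~\cite{chenmeka} did for polynomials of Gaussian inputs. It then solves a covering problem in the spirit of Haussler~\cite{haussler}, which we analyze by multiplicative weights~\cite{ahk}.

Noisy parities~\cite{fgkp,valiant} and periodic functions~\cite{szb} are familiar sources of hardness. The difficulty here is to hide both $f$ and $f^2$ on a fixed cube using only arbitrarily low frequencies. We do so with Hurwitz--Radon families of anticommuting matrices and with averaging over Pauli matrices, a tool of quantum information~\cite{amtw}. To our knowledge, no computational threshold in terms of the kernel was known.

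\section{Problem Setup}\label{sec:setup}

Let $w_\ba\ge0$ be weights indexed by the finitely supported multi-indices. We assume that they are invariant under permutations of the coordinates, and that $\sum_{\ba\in\Nbb_0^d}w_\ba/(\ba!)^2<\infty$ for each $d$. The power series kernel (PS-kernel) and the norm of its reproducing kernel Hilbert space $\Hc$ are~\cite{zwicknagl}
\[
k(\x,\z)=\sum_{\ba\in\Nbb_0^d}w_\ba\frac{\x^\ba\z^\ba}{(\ba!)^2},\qquad
\Big\|\sum_\ba c_\ba\x^\ba\Big\|^2=\sum_\ba\frac{(\ba!)^2c_\ba^2}{w_\ba},
\]
where only indices with $w_\ba>0$ are allowed. The norm of a function of $s$ variables does not depend on $d$.

The target $f^*\in\Hc$ depends only on the variables in an unknown set $S$, and the goal is to output $S$. We consider targets whose series converge everywhere. This is automatic for the kernels in our positive results. The covariate vector $\x$ has density $p$ on $\Rbb^d$, possibly supported on $[-1,1]^d$. We write $(u,\x_{-j})$ for $\x$ with its $j$-th entry replaced by $u$, and $p_j(u|\x_{-j})$ for the conditional density of $x_j$.

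\subsection{Regression}
We observe $n$ i.i.d.\ copies of $(\x,y)$, where $y=f^*(\x)+\varepsilon$ and $\E[\varepsilon|\x]=0$. In this problem we put $h=(f^*)^2$.

\subsection{Density-ratio estimation}
We observe $n$ i.i.d.\ samples from $p$ and $n$ from $q=f^*p$. The set $S$ consists of the variables responsible for the shift from $p$ to $q$. In this problem we put $h=f^*$.

\section{Variable Selection using the Growth of Power Series Kernels}\label{sec:method}

\subsection{Selection Methods}

We reverse the two stages of~\cite{matsui}: the variables are selected first, and any kernel estimator is then fitted on them. Whenever the selection is exact, the result equals the estimator that knows $S$.

The first method tests whether the partial dependence function
\[
H_j(u)=\E\,h(u,\x_{-j})
\]
is constant on $[-1,1]$. It uses weights $\omega_j(\x)$ under which $x_j$ is nearly independent of $\x_{-j}$. For independent covariates, $\omega_j(\x)=\bm1\{|x_j|\le1\}$. Let $P_m$ be the Legendre polynomial of degree $m$ with $P_m(1)=1$, and define
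\[
U_{jm}=\E_p[\omega_j(\x)P_m(x_j)],\qquad
V_{jm}=\begin{cases}\E[\omega_j(\x)P_m(x_j)\,y^2]&\text{(regression)},\\
\E_q[\omega_j(\x)P_m(x_j)]&\text{(density ratio)}.\end{cases}
\]

\begin{algorithm}[h]
\caption{Selection by partial dependence.}\label{alg:screen}
\begin{algorithmic}
\STATE {\bfseries Input:} Samples, weights $\omega_j$, degree $N$, threshold $\gamma$ and error probability $\beta$.
\STATE {\bfseries Step 1:} Split the samples into $\lceil8\log(2(N+1)d/\beta)\rceil$ groups of equal size. For $j\le d$ and $0\le m\le N$, estimate $U_{jm}$ and $V_{jm}$ by the medians $\widehat U_{jm}$ and $\widehat V_{jm}$ of the group averages.
\STATE {\bfseries Step 2:} Compute $\widehat\Gamma_{jm}=\widehat U_{j0}\widehat V_{jm}-\widehat U_{jm}\widehat V_{j0}$.
\STATE {\bfseries Output:} $\widehat S=\{j:\max_{1\le m\le N}|\widehat\Gamma_{jm}|>\gamma\}$.
\end{algorithmic}
\end{algorithm}

The second method is for regression with unbounded covariates, and it needs no weights. Like the garrote, it minimizes the $\ell_1$-norm of a parameter $\bxi\in[0,1]^d$, but it is a linear program. Given thresholds $t$ and $T$ and samples $(\x_i,y_i)$, it solves
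\begin{equation}\label{eq:lp}
\min_{\bxi\in[0,1]^d}\|\bxi\|_1\quad\text{s.t.}\quad
\sum_{j=1}^d\xi_j\bm1\{|x_{ij}|>t\}\ge1\ \ \text{for every $i$ with }|y_i|>T .
\end{equation}
Thus each large response must be explained by a large value of a selected covariate.

\subsection{Power Series Kernels and their Exponential Type}

A PS-kernel has \emph{type zero} if, for each $s$,
\[
w_\ba^{1/|\ba|}\to0\qquad\text{as }|\ba|\to\infty,\ \ba\in\Nbb_0^s .
\]
It has \emph{type at least $\tau_0$} if $\inf_{\ba\in\Nbb_0^s}w_\ba\tau_0^{-2|\ba|}>0$ for each $s$. It has \emph{positive type} if this holds for some $\tau_0>0$. Polynomial kernels have type zero. The kernel $\exp(\lambda\x^T\z)$, $\lambda>0$, has $w_\ba=\lambda^{|\ba|}\ba!$, so its type is at least $\tau_0$ for every $\tau_0$.

We call $k$ a \emph{regular product kernel} if $w_\ba=\prod_jv_{\alpha_j}$, where $v_0=1$, all $v_m>0$, and the limit $\tau(k)=\lim_m v_m^{1/(2m)}\in[0,\infty]$ exists. Such a kernel has type zero if $\tau(k)=0$, and positive type otherwise. In \eqref{eq:family} we have $v_m=(m!)^{2-a}$, so $\tau(k^{(a)})=0$ exactly when $a>2$.

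The type matters for the following reason. If $H_j$ is constant on $[-1,1]$, analytic continuation makes it constant on $\Rbb$. If also $h\ge0$, the average of $h(u,\x_{-j})$ over any set of values of $\x_{-j}$ with positive probability is bounded in $u$. An entire function of exponential type zero that is bounded on $\Rbb$ is constant~\cite{boas}, so $h$ does not depend on $x_j$. At positive type, the identity $\cos^2\tau u+\sin^2\tau u=1$ defeats this argument. We will amplify that identity into an obstruction for all algorithms.

\section{Theoretical Results: The Computational Dichotomy}\label{sec:theory}

The proofs are in the appendices. Throughout, $d>s\ge1$, $0<\delta\le1$ and $0<\beta<1/2$. We start with the assumptions.

\begin{assmp}\label{as:target}
$\|f^*\|\le B$, $|S|\le s$, and $\max_{\x\in[-1,1]^d}|f^*(\x)-f^*(0,\x_{-j})|\ge\delta$ for each $j\in S$.
\end{assmp}

The last condition says that switching off the garrote parameter of a relevant variable changes $f^*$ somewhere. No marginal effect and no hierarchy among interactions is assumed.

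\begin{assmp}\label{as:design}
For each $j$, the following hold.
(a) $\E e^{|x_j|}\le K$, and $p_j(u|\x_{-j})\ge c>0$ for $|u|\le1$.
(b) The learner is given a function $\omega_j:\Rbb^d\to[0,1]$ that vanishes for $|x_j|>1$ and satisfies
\[
\E\int_{-1}^1\big|\omega_j(u,\x_{-j})p_j(u|\x_{-j})-\pi_j(u)\big|\,du\le\zeta
\]
for some function $\pi_j:[-1,1]\to[c,\infty)$, which need not be known.
\end{assmp}

For independent covariates with unknown marginals, (b) follows from (a) with $\zeta=0$. For dependent covariates, it suffices to have approximations $\widetilde p_j\ge c$ with $\E\int_{-1}^1|\widetilde p_j-p_j|\,du\le\zeta$. One then takes $\omega_j=\bm1\{|x_j|\le1\}\,c/\widetilde p_j$ and $\pi_j=c$.

\begin{assmp}\label{as:obs}
(a) In regression, $\E[\varepsilon^2|\x]$ is an unknown constant $\sigma^2$, and $\E\varepsilon^4\le K$.
(b) In density-ratio estimation, $f^*\ge0$ on all of $\Rbb^d$.
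\end{assmp}

Condition (b) is automatic if $p$ has full support or if $f^*$ is a sum of squares.

\begin{thm}\label{thm:easy}
Let $k$ have type zero. There are positive constants $N,\gamma,\zeta_0,C$, depending only on the kernel and on $(s,B,\delta,c,K)$, with the following property. If Assumptions~\ref{as:target}--\ref{as:obs} hold with $\zeta\le\zeta_0$, and $n\ge C\log(d/\beta)$, then Algorithm~\ref{alg:screen} outputs $S$ with probability at least $1-\beta$. It uses $O(Nnd)$ operations and evaluations of the weights.
\end{thm}

The order $\log d$ is optimal by Fano's inequality, already for a linear function of one variable in Gaussian noise.

We turn to the converse. In the \emph{$r$-sparse noisy parity problem}, one must find an unknown set $J\subset\{1,\ldots,D\}$ of size $r$ with probability $2/3$. The data are samples $(\bm b,\chi)$, where $\bm b$ is uniform on $\{\pm1\}^D$, $\chi\in\{\pm1\}$ and $\E[\chi|\bm b]=\frac12\prod_{j\in J}b_j$. The \emph{sparse parity hypothesis} states that, for some $a_0>0$ and all large $r$, this cannot be done in time $O(D^{a_0r})$. For comparison, Valiant's algorithm~\cite{valiant} takes time about $D^{0.8r}$. We charge unit cost for a real operation and for a draw from a fixed distribution that does not depend on the dimension.

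Call a selection problem \emph{parity-hard with block length $\ell$} if the following holds for every $r\ge2$. There are values of its parameters, independent of $d$ and with $s=\ell r$, such that any algorithm that finds $S$ with probability $2/3$ in time $\mathsf T(d)$ yields an algorithm for $r$-sparse noisy parity with time $O_r(D\,\mathsf T(\ell D))$. The number of samples is limited only by the running time.

\begin{thm}\label{thm:hard}
Let $k$ have positive type. Each of the following problems satisfies Assumptions~\ref{as:target}--\ref{as:obs} with $\zeta=0$ and is parity-hard, with a block length depending only on the kernel.
\begin{enumerate}
\item[(i)] Regression with $p$ uniform on $[-1,1]^d$ and bounded noise of constant variance.
\item[(ii)] Regression with logistic noise independent of $\x$, for a known $p$ on $[-1,1]^d$ with $c=1/4$. If the type is at least some $\tau_0>\pi$, as for the exponential kernel, then $p$ can be taken uniform and $\ell=1$.
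\item[(iii)] Density-ratio estimation with $p$ uniform on $[-1,1]^d$.
\end{enumerate}
\end{thm}

On the cube, none of Assumptions~\ref{as:design}(b), \ref{as:obs}(a) and \ref{as:obs}(b) can be removed from Theorem~\ref{thm:easy}.

\begin{thm}\label{thm:needed}
Suppose that all $w_\ba>0$. Whatever the type of $k$, the following problems on $[-1,1]^d$ are parity-hard under Assumption~\ref{as:target}.
\begin{enumerate}
\item[(i)] Regression with uniform $p$ and bounded noise of non-constant variance.
\item[(ii)] Density-ratio estimation with uniform $p$, when $f^*\ge0$ is required only on the cube.
\item[(iii)] Regression with bounded noise of constant variance, when $p$ is unknown, satisfies Assumption~\ref{as:design}(a) with $c=1/4$, and no weights are given.
\end{enumerate}
\end{thm}

When the covariates have full support, regression needs neither weights nor constant variance.

\begin{assmp}\label{as:full}
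$|\varepsilon|\le K$, and $\E x_j^2\le K$ for all $j$. There is a continuous function $\varphi:\Rbb\to(0,\infty)$ such that for every set $A$ with $|A|\le s$, with probability at least $1/2$ over $\x_{A^c}$, the conditional density of $\x_A$ given $\x_{A^c}$ is at least $\prod_{j\in A}\varphi(x_j)$ on all of $\Rbb^A$.
\end{assmp}

This covers centered Gaussian vectors with bounded variances and $\operatorname{Var}(x_j|\x_{-j})\ge\sigma_0^2$. Indeed, the conditional covariance of $\x_A$ lies between $(\sigma_0^2/s)I$ and $sKI$, and the conditional mean has squared norm at most $2sK$ with probability at least $1/2$. It also covers $\x=\z+\sigma_0\bm g$, where $\z$ is \emph{any} vector with $\E z_j^2$ bounded and $\bm g$ is an independent standard normal vector. In that case, Markov's inequality gives $\Pr(\|\z_A\|_2^2\le4sK\,|\,\x_{A^c})\ge1/2$ with probability at least $1/2$.

\begin{thm}\label{thm:lp}
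Consider regression under Assumptions~\ref{as:target} and~\ref{as:full}.
\begin{enumerate}
\item[(i)] Let $k$ have type zero. There are $t,T,C$, depending only on the kernel and on $(s,B,\delta,K,\varphi)$, such that if $n\ge C\log(d/\beta)$, then with probability at least $1-\beta$ the indicator vector $\bm1_S$ is the unique solution of \eqref{eq:lp}.
\item[(ii)] If $k$ has positive type, the problem is parity-hard, even for standard normal covariates.
\end{enumerate}
\end{thm}

Call a selection problem \emph{tractable} if there is one exponent $b$ such that, for all values of the parameters, it can be solved in time $O(d^b)$. Theorems~\ref{thm:easy}, \ref{thm:hard} and \ref{thm:lp} give the dichotomy at once.

\begin{cor}\label{cor:main}
Assume the sparse parity hypothesis, and let $k$ be a regular product kernel. Consider regression or density-ratio estimation under Assumptions~\ref{as:target}--\ref{as:obs} with $\zeta=0$, or regression under Assumptions~\ref{as:target} and~\ref{as:full}. In each case, variable selection is tractable if and only if $\tau(k)=0$. If $\tau(k)>0$, it requires time $d^{\Omega(s)}$.
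\end{cor}

For statistical query algorithms, the lower bounds hold without any hypothesis (Appendix~\ref{app:reduction}).

Two lemmas carry the main ideas. The first makes the argument of Section~\ref{sec:method} quantitative. Let $M:[1,\infty)\to[1,\infty)$ be non-decreasing with $\log M(R)=o(R)$. Given $\Delta,T>0$, call a pair $(R,N)$ \emph{admissible} for $(M,\Delta,T)$ if
\begin{equation}\label{eq:adm}
R\ge2,\qquad N\in\{1,2,\ldots\},\qquad M(8R)\le2^N,\qquad R>5N(T+1)/\Delta .
\end{equation}
Such a pair exists, because the smallest $N$ with $M(8R)\le 2^N$ is $o(R)$. Call a function \emph{$M$-bounded} if it is entire, real on $\Rbb$, and bounded by $M(R)$ on the disc $|z|\le R$ for every $R\ge1$.

\begin{lem}\label{lem:cov}
Let $G$ and $H$ be $M$-bounded, with $0\le G\le H$ on $\Rbb$ and $\max_{[-1,1]}G-\min_{[-1,1]}G\ge\Delta$. Let $\nu$ be a probability density on $[-1,1]$ with $\nu\ge c/2$. If $(R,N)$ is admissible for $(M,\Delta,M(1)+2+2/\sqrt c)$, then
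\[
\max_{1\le m\le N}|\Cov_\nu(H,P_m)|\ge\sqrt c\,(8R)^{-N}.
\]
\end{lem}

The second lemma says that very slow oscillations of independent uniform variables can reproduce exactly the first two moments of a random orthogonal matrix.

\begin{lem}\label{lem:matrix}
For every $\tau_1>0$, there are integers $\ell,\kappa$ and a map $O$ from $\Rbb^\ell$ to the orthogonal $2^\kappa\times2^\kappa$ matrices with the following properties. Its entries are trigonometric polynomials with frequencies of modulus at most $\tau_1$ in each variable. For $\x$ uniform on $[-1,1]^\ell$ and every matrix $A$,
\[
\E\,O(\x)=0,\qquad \E[O(\x)AO(\x)^T]=2^{-\kappa}\tr(A)\,I .
\]
\end{lem}

\section{Concluding Remarks}\label{sec:conclusion}

For regular product kernels, variable selection is tractable exactly at exponential type zero, under the sparse parity hypothesis. In particular, no improvement of the optimizer can make the garrote with the exponential kernel both consistent and tractable over its whole space. For a universal kernel with faster decaying coefficients, both goals can be met by other methods.

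The results concern the dependence on $d$. The constants are explicit but large, and the tuning parameters depend on the parameters of the class. For $k^{(a)}$ with $a>2$, the proof of Theorem~\ref{thm:easy} gives $\log C=O(\delta^{-4s/(a-2)}\log(1/\delta))$ as $\delta\to0$. We make no claim about practical performance.

We have not classified the PS-kernels that have neither type zero nor positive type, nor treated the density estimators of~\cite{matsui}. For $0<\tau(k)\le\pi$, Theorem~\ref{thm:hard} gives hardness with uniform covariates and hardness with independent noise. Whether it holds with both at once remains open.

\begin{thebibliography}{99}\small
\bibitem{amtw} A. Ambainis, M. Mosca, A. Tapp and R. de Wolf. Private quantum channels. \emph{FOCS}, 2000.
\bibitem{adhv} A. Andoni, R. Dudeja, D. Hsu and K. Vodrahalli. Attribute-efficient learning of monomials over highly-correlated variables. \emph{ALT}, 2019.
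\bibitem{apvz} A. Andoni, R. Panigrahy, G. Valiant and L. Zhang. Learning sparse polynomial functions. \emph{SODA}, 2014.
\bibitem{ahk} S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.
\bibitem{bach} F. Bach. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844.
\bibitem{bfjkmr} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{be} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{breiman} L. Breiman. Better subset regression using the nonnegative garrote. \emph{Technometrics}, 37, 1995.
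\bibitem{candes} E. Cand\`es, Y. Fan, L. Janson and J. Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80, 2018.
\bibitem{chenmeka} S. Chen and R. Meka. Learning polynomials of few relevant dimensions. arXiv:2004.13748.
\bibitem{cd} L. Comminges and A. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.}, 40, 2012.
\bibitem{fanlv} J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B}, 70, 2008.
\bibitem{fkll} Y. Fan, Y. Kong, D. Li and J. Lv. Interaction pursuit with feature screening and selection. arXiv:1605.08933.
\bibitem{fgkp} V. Feldman, P. Gopalan, S. Khot and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.}, 39, 2009.
\bibitem{friedman} J. Friedman. Greedy function approximation: a gradient boosting machine. \emph{Ann. Statist.}, 29, 2001.
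\bibitem{haussler} D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. \emph{Artificial Intelligence}, 36, 1988.
\bibitem{hwl} X. He, J. Wang and S. Lv. Efficient kernel-based variable selection with sparsistency. arXiv:1802.09246.
\bibitem{hirano} K. Hirano and G. Imbens. The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}. Wiley, 2004.
\bibitem{jms} N. Joshi, T. Misiakiewicz and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.
\bibitem{matsui} K. Matsui, W. Kumagai, K. Kanamori, M. Nishikimi and T. Kanamori. Variable selection for nonparametric learning with power series kernels. arXiv:1806.00569.
\bibitem{rosasco} L. Rosasco, S. Villa, S. Mosci, M. Santoro and A. Verri. Nonparametric sparsity and regularization. \emph{J. Mach. Learn. Res.}, 14, 2013.
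\bibitem{szb} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem{valiant} G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 62, 2015.
\bibitem{xcl} M. Xu, M. Chen and J. Lafferty. Faithful variable screening for high-dimensional convex regression. arXiv:1411.1805.
\bibitem{zhaoyu} P. Zhao and B. Yu. On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.}, 7, 2006.
\bibitem{zwicknagl} B. Zwicknagl. Power series kernels. \emph{Constr. Approx.}, 29, 2009.
\end{thebibliography}

\appendix

\section{Growth Properties of Power Series Kernels}

Let $k$ have type zero, and put
\[
M_0(R)=1+B\Big(\sum_{\ba\in\Nbb_0^s}\frac{w_\ba R^{2|\ba|}}{(\ba!)^2}\Big)^{1/2}.
\]
For every $\theta>0$ we have $w_\ba\le C_\theta\theta^{2|\ba|}$ on $\Nbb_0^s$, so the sum is at most $C_\theta e^{2s\theta R}$. Hence $\log M_0(R)=o(R)$. By the Cauchy--Schwarz inequality, a target satisfying Assumption~\ref{as:target} is entire, and
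\begin{equation}\label{eq:growth}
|f^*(\z)|\le M_0(\|\z_S\|_\infty),\qquad\z\in\mathbb C^d .
\end{equation}

Now let $k$ have type at least $\tau_0$, and let $\bm\lambda\in(-\tau_0,\tau_0)^s$. The squared norms of $\cos(\bm\lambda^T\x)$ and $\sin(\bm\lambda^T\x)$ are at most $\sum_\ba\bm\lambda^{2\ba}/w_\ba<\infty$. So $\Hc$ contains every trigonometric polynomial whose frequencies in each variable have modulus below $\tau_0$. This is the only property of positive type that we use.

\begin{lem}\label{lem:escape}
Let $(R,N)$ be admissible for $(M,\Delta,T)$. Let $G$ be $M$-bounded, and let $G_N$ be its Taylor polynomial of degree $N$ at $0$. Then
\begin{equation}\label{eq:taylor}
|G(u)-G_N(u)|\le\big(|u|/(4R)\big)^N\qquad(|u|\le R).
\end{equation}
If $\max_{[-1,1]}G-\min_{[-1,1]}G\ge\Delta$, then $\max_{[-R,R]}|G|>T$.
\end{lem}

\begin{proof}
By Cauchy's estimate, the $m$-th Taylor coefficient has modulus at most $2^N(8R)^{-m}$. Summing over $m>N$ gives \eqref{eq:taylor}.

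Suppose that $|G|\le T$ on $[-R,R]$. Then $|G_N|\le T+1$ there. Bernstein's inequality~\cite{be} states that a polynomial of degree at most $N$ bounded by $1$ on $[-R,R]$ has derivative at most $N/\sqrt{R^2-u^2}$ in modulus at $u\in(-R,R)$. Thus $|G_N'|\le2N(T+1)/R$ on $[-1,1]$. The oscillation of $G$ on $[-1,1]$ is then at most
\[
4N(T+1)/R+2(4R)^{-N}\le5N(T+1)/R<\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $T=M(1)+2+2/\sqrt c$. Lemma~\ref{lem:escape} gives $u_*\in[-R,R]$ with $H(u_*)\ge G(u_*)>T$. Write
\[
Q=H_N-\E_\nu H_N=\sum_{m=0}^Na_mP_m .
\]
By \eqref{eq:taylor}, $H_N(u_*)>T-1$ and $|\E_\nu H_N|\le M(1)+1$. Hence $Q(u_*)>2/\sqrt c$.

Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. The $P_m$ are orthogonal under the uniform distribution, with squared norms $1/(2m+1)$. Therefore $\|Q\|_\nu^2\ge c\sum_m a_m^2/(2m+1)$, and
\begin{equation}\label{eq:coef}
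\sum_m|a_m|\le(N+1)\|Q\|_\nu/\sqrt c\le2^N\|Q\|_\nu/\sqrt c .
\end{equation}
Laplace's formula $P_m(u)=\pi^{-1}\int_0^\pi(u+\sqrt{u^2-1}\cos\theta)^m\,d\theta$ shows that $|P_m|\le(2R)^m$ on $[-R,R]$. So $Q(u_*)\le(4R)^N\|Q\|_\nu/\sqrt c$, which gives $\|Q\|_\nu>2(4R)^{-N}$. By \eqref{eq:taylor} on $[-1,1]$,
\[
\Cov_\nu(H,Q)=\|Q\|_\nu^2+\E_\nu[(H-H_N)Q]\ge(4R)^{-N}\|Q\|_\nu .
\]
The left side equals $\sum_{m\ge1}a_m\Cov_\nu(H,P_m)$, so \eqref{eq:coef} gives the claim.
\end{proof}

\section{Proofs of Selection Consistency}

Constants in this appendix depend only on the kernel and on the parameters in the theorem.

\subsection{Proof of Theorem~\ref{thm:easy}}

In both problems, $h\ge0$ on $\Rbb^d$ and $|h(\z)|\le M_0(\|\z_S\|_\infty)^2$. Put $W=M_0(\max\{1,\|\x_S\|_\infty\})^2$. Since $\log M_0(R)=o(R)$ and $\E e^{|x_j|}\le K$, we have $\E W\le\E W^2\le C_1$ for a constant $C_1$. Let $M(R)=M_0(R)^2+C_1$. For any measurable set $E$, the function
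\[
u\mapsto\E[\bm1\{\x_{-j}\in E\}\,h(u,\x_{-j})]
\]
is $M$-bounded. Indeed, the integrand is entire in $u$ and is dominated by $M_0(R)^2+W$ for $|u|\le R$. In particular, $H_j$ is $M$-bounded.

\paragraph{The signal.}
Let $j\in S$. By Assumption~\ref{as:target}, there is $\x^*\in[-1,1]^d$ such that $f^*(\cdot,\x^*_{-j})$ takes two values on $[-1,1]$ that differ by at least $\delta$. If they have the same sign, their squares differ by at least $\delta^2$. Otherwise the function has a zero between them, and one of the squares is at least $\delta^2/4$. So in both problems there are $u_0,u_1\in[-1,1]$ with
\[
h(u_1,\x^*_{-j})-h(u_0,\x^*_{-j})\ge\delta^2/4 .
\]
By Cauchy's estimate, the partial derivatives of $h$ on the cube are bounded by $M_0(2)^2$. Put $\rho=\delta^2/(16sM_0(2)^2)$. Let $E$ be the set of $\x_{-j}$ with $|x_i|\le1$ and $|x_i-x_i^*|\le\rho$ for all $i\in S\setminus\{j\}$. On $E$ we have $h(u_1,\x_{-j})-h(u_0,\x_{-j})\ge\delta^2/8$. Applying Assumption~\ref{as:design}(a) to one coordinate at a time gives $\Pr(E)\ge(c\rho)^{s-1}$.

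The function $G(u)=\E[\bm1_E\,h(u,\x_{-j})]$ therefore satisfies $0\le G\le H_j$ on $\Rbb$ and
\[
G(u_1)-G(u_0)\ge\Delta:=(c\rho)^{s-1}\delta^2/8 .
\]
Choose $(R,N)$ admissible for $(M,\Delta,M(1)+2+2/\sqrt c)$, and put $\gamma=2c^{5/2}(8R)^{-N}$.

\paragraph{The ideal statistic.}
Now let $j$ be arbitrary, and set $\sigma=0$ in the density-ratio problem. Assume $\zeta\le1$. Then $Z_j=\int_{-1}^1\pi_j$ lies in $[2c,2]$, and $\nu_j=\pi_j/Z_j\ge c/2$. Define
\[
\bar U_{jm}=\int_{-1}^1P_m\pi_j,\qquad\bar V_{jm}=\int_{-1}^1P_m\,(H_j+\sigma^2)\,\pi_j .
\]
Then
\[
\bar\Gamma_{jm}:=\bar U_{j0}\bar V_{jm}-\bar U_{jm}\bar V_{j0}=Z_j^2\Cov_{\nu_j}(H_j,P_m).
\]
For $j\notin S$, the function $H_j$ is constant, so all $\bar\Gamma_{jm}$ vanish. For $j\in S$, Lemma~\ref{lem:cov} gives $\max_{1\le m\le N}|\bar\Gamma_{jm}|\ge2\gamma$.

\paragraph{The errors.}
By Assumption~\ref{as:obs}, $V_{jm}=\E_p[\omega_j(\x)P_m(x_j)(h(\x)+\sigma^2)]$ in both problems. Let $e_j(\x_{-j})$ be the integral in Assumption~\ref{as:design}(b). Since $e_j\le1+Z_j\le3$, we have $\E e_j^2\le3\zeta$. As $|P_m|\le1$ on $[-1,1]$,
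\[
|U_{jm}-\bar U_{jm}|\le\zeta,\qquad
|V_{jm}-\bar V_{jm}|\le\E[e_j(W+\sigma^2)]\le\sqrt{3\zeta}\,(\sqrt{C_1}+\sqrt K).
\]
The numbers $\bar U_{jm}$ and $\bar V_{jm}$ are bounded by a constant. So there is a constant $\eta>0$ such that changing each of them by at most $2\eta$ changes $\bar\Gamma_{jm}$ by less than $\gamma$. Choose $\zeta_0\le1$ so that both bounds above are at most $\eta$.

Every summand averaged in Step 1 has second moment at most $C_2=1+8(C_1+K)$. If the groups have size at least $4C_2/\eta^2$, Chebyshev's inequality shows that each group average is within $\eta$ of its mean with probability at least $3/4$. With $g$ groups, Hoeffding's inequality shows that the median errs by more than $\eta$ with probability at most $e^{-g/8}\le\beta/(2(N+1)d)$. By a union bound, with probability at least $1-\beta$ we have $|\widehat\Gamma_{jm}-\bar\Gamma_{jm}|<\gamma$ for all $j$ and $m$. On this event $\widehat S=S$. The required sample size is at most $C\log(d/\beta)$, and the operation count is immediate. \qed

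\subsection{Proof of Theorem~\ref{thm:lp}(i)}

Put $t=\max\{2,\sqrt{32sK}\}$, $T=M_0(t)+K$ and $I_l(\x)=\bm1\{|x_l|>t\}$. If $\|\x_S\|_\infty\le t$, then $|y|\le T$ by \eqref{eq:growth}. So $\bm1_S$ is feasible.

\paragraph{Large responses caused by one variable.}
Fix $j\in S$, and take $(R,N)$ admissible for $(M_0,\delta,T+K+1)$. Assumption~\ref{as:target} and Lemma~\ref{lem:escape} give a point $\x^*\in\Rbb^S$ with $|x_j^*|\le R$, with $|x_l^*|\le1$ for $l\ne j$, and with $|f^*(\x^*)|>T+K+1$. Let $E_j\subset\Rbb^S$ be the cube with center $\x^*$ and half-side $1/(sM_0(R+2))$. By Cauchy's estimate, $|f^*|>T+K$ on $E_j$. Thus a sample with $\x_S\in E_j$ has $|y|>T$, and it has $I_l(\x)=0$ for $l\in S\setminus\{j\}$. Its constraint implies
\begin{equation}\label{eq:constraint}
\xi_j+\sum_{l\notin S}\xi_lI_l(\x)\ge1 .
\end{equation}
Since $E_j\subset[-R-1,R+1]^S$, the integral of $\prod_{l\in S}\varphi(x_l)$ over $E_j$ is at least a constant $\gamma_0>0$.

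Let $\bm\lambda$ be any probability vector on $S^c$. Call a sample \emph{good for $\bm\lambda$} if $\x_S\in E_j$ and $\sum_{l\notin S}\lambda_lI_l(\x)\le1/(8s)$. The second condition depends only on $\x_{S^c}$. By Markov's inequality, it fails with probability at most $8sK/t^2\le1/4$. By Assumption~\ref{as:full}, a sample is therefore good with probability at least $\gamma_0/4$.

\paragraph{A dual certificate.}
The following procedure is used only in the analysis. Go through the samples in order, keeping counts $n_l$ for $l\notin S$ that start at zero. Accept a sample if it is good for the current vector $\lambda_l\propto2^{n_l}$, and then add $I_l(\x)$ to each $n_l$. Stop after $L=\lceil4s\log_2d\rceil$ acceptances.

Given the past, each sample is accepted with probability at least $\gamma_0/4$. By the Chernoff bound, $C\log(d/\beta)$ samples suffice for $L$ acceptances with probability at least $1-\beta/s$. Each acceptance multiplies $\sum_l2^{n_l}$ by at most $1+1/(8s)$. At the end, therefore,
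\[
\max_ln_l\le\log_2d+\frac{L}{8s\ln2}\le\frac L{2s}.
\]
Averaging \eqref{eq:constraint} over the accepted samples shows that every feasible $\bxi$ satisfies $\xi_j\ge1-\|\bxi_{S^c}\|_1/(2s)$.

With probability at least $1-\beta$, this holds for all $j\in S$. Summing over $j$ gives $\|\bxi\|_1\ge|S|+\|\bxi_{S^c}\|_1/2$. An optimal $\bxi$ has $\|\bxi\|_1\le|S|$. Hence $\bxi_{S^c}=\bm0$, and then $\xi_j=1$ for all $j\in S$. \qed

\section{Proofs of Hardness}

\subsection{The reduction}\label{app:reduction}

Split the $d=\ell D$ covariates into blocks $\x^1,\ldots,\x^D\in\Rbb^\ell$, and let $\mu$ be a probability measure for one block. Call a function $F$ of $r$ blocks \emph{pure, of mass at most $\lambda$}, if on the support of $\mu^{\otimes r}$ it has a finite or countable expansion
\[
F(\x^1,\ldots,\x^r)=\sum_ia_i\prod_{t=1}^r\psi_{it}(\x^t),\qquad
|\psi_{it}|\le1,\quad\int\psi_{it}\,d\mu=0,\quad\sum_i|a_i|\le\lambda .
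\]
The word \emph{pure} alone means that the mass is finite.

\begin{lem}\label{lem:sim}
Suppose that $\{1,\ldots,D\}$ is colored with $r$ colors, and that $J=\{j_1,\ldots,j_r\}$, where $j_t$ has color $t$. Let $F$ be pure of mass at most $1/2$. Without knowing $J$, one can turn one noisy parity sample into one sample with density $1+F(\x^{j_1},\ldots,\x^{j_r})$ with respect to $\mu^{\otimes D}$, in time $O(D)$.
\end{lem}

\begin{proof}
Choose the index $i$ with probability $2|a_i|$. With the remaining probability, output a sample from $\mu^{\otimes D}$. Given $i$, multiply all bits of color $1$ by $\chi\operatorname{sign}(a_i)$. Exactly one bit of $J$ is multiplied, so the new vector $\bm b'$ has density $1+\frac12\operatorname{sign}(a_i)\prod_{j\in J}b_j'$ with respect to the uniform distribution.

For each $j$, independently draw $\x^j$ from $(1+b_j'\psi_{it})\,d\mu$, where $t$ is the color of $j$. Averaging over $\bm b'$ gives the density $1+\frac12\operatorname{sign}(a_i)\prod_t\psi_{it}(\x^{j_t})$. Averaging over $i$ gives $1+F$.
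\end{proof}

To prove parity-hardness, it suffices to construct for each $r$ an instance, with $\mu$, $f$, $F$ and $F_y$ below independent of $D$ and $J$, that has two properties.
\begin{enumerate}
\item[(H1)] The target is $f^*=f(\x^{j_1},\ldots,\x^{j_r})$, where $f\in\Hc$ is entire and depends on each of its $r$ blocks.
\item[(H2)] In regression, $y$ has a fixed law, and given $y$ the covariates have density $1+F_y(\x^{j_1},\ldots,\x^{j_r})$ with respect to $\mu^{\otimes D}$. In density-ratio estimation, $p=\mu^{\otimes D}$ and $f=1+F$. Here $F_y$ and $F$ are pure of mass at most $1/2$.
\end{enumerate}
Indeed, by analyticity, (H1) gives Assumption~\ref{as:target} with $s=\ell r$ and with $B$ and $\delta>0$ independent of $D$. It also shows that $J$ is the set of blocks that meet $S$. A random coloring gives the elements of $J$ distinct colors with probability $r!/r^r$. In that case we can simulate the data by drawing $y$ and applying Lemma~\ref{lem:sim}. Run the selection algorithm for at most $\mathsf T(\ell D)$ steps on each of $O_r(1)$ colorings. Then test each candidate $J'$ on fresh samples, using that $\E[\chi\prod_{j\in J'}b_j]$ equals $1/2$ for $J'=J$ and $0$ otherwise.

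A non-zero pure function depends on each block, since its integral over that block vanishes. This verifies the last part of (H1) in all the constructions below.

For a fixed coloring, the simulation treats each sample separately. So a statistical query to the selection problem is a statistical query to the parity problem. By Parseval's identity, a query bounded by $1$ has expectation more than $\eta$ away from its value under a uniform $(\bm b,\chi)$ for at most $\eta^{-2}$ sets $J$, as in~\cite{bfjkmr}. A balanced coloring leaves $\Omega_r(D^r)$ possible sets. Hence $\Omega_r(\eta^2D^r)$ queries of tolerance $\eta$ are necessary, without any hypothesis.

For regression with constant variance, it is enough to control two moments.

\begin{lem}\label{lem:three}
Let $f$ be a bounded function of $r$ blocks, and let $w-1$ be pure of mass at most $1/4$. Suppose that $wf$ and $w(f^2-v)$ are pure for some constant $v$. Let the covariates have density $w(\x^{j_1},\ldots,\x^{j_r})$ with respect to $\mu^{\otimes D}$. Then there is a bounded response with conditional mean $f$ and constant conditional variance that satisfies (H2).
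\end{lem}

\begin{proof}
For large $\Lambda$, define $y\in\{-\Lambda,0,\Lambda\}$ by
\[
\Pr(y=\pm\Lambda\,|\,\x)=\frac14+\frac{f^2-v}{2\Lambda^2}\pm\frac f{2\Lambda}.
\]
Its conditional mean is $f$, and its conditional variance is $\Lambda^2/2-v$. Its marginal law is $(\frac14,\frac12,\frac14)$, and Bayes' rule gives
\[
F_{\pm\Lambda}=w-1+\frac{2w(f^2-v)}{\Lambda^2}\pm\frac{2wf}\Lambda,\qquad
F_0=w-1-\frac{2w(f^2-v)}{\Lambda^2}.
\]
These have mass at most $1/2$ when $\Lambda$ is large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:matrix}}

\paragraph{A unit vector with half its energy in one coordinate.}
For $u$ uniform on $[-1,1]$, the quantity $\E\cos^2(\tau u)$ is continuous in $\tau$, equals $1$ at $\tau=0$, and is less than $1$ for $\tau>0$. So there are an integer $L$ and $\tau\in(0,\tau_1/2]$ with $(\E\cos^2\tau u)^L=1/2$. For $e\in\{0,1\}^L$ and $\x\in\Rbb^L$, put
\[
\phi_e(\x)=\prod_{i=1}^L(\cos\tau x_i)^{1-e_i}(\sin\tau x_i)^{e_i}.
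\]
Then $\sum_e\phi_e^2=1$. Under the uniform distribution, the $\phi_e$ are orthogonal and $\E\phi_0^2=1/2$.

\paragraph{Anticommuting matrices.}
Let $\kappa=2^{L+1}+1$, and let $\Gc$ be the set of $\kappa$-fold tensor products of the matrices
\[
I,\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
Y=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
The elements of $\Gc$ are orthogonal matrices, and they form a basis of the real $2^\kappa\times2^\kappa$ matrices. Any two of them commute or anticommute, and all except $I$ have trace zero.

Fix $A\in\Gc\setminus\{I\}$. We claim that there are antisymmetric matrices $Q_e\in\Gc$, for $e\in\{0,1\}^L\setminus\{0\}$, that anticommute with each other and with $A$. After permuting tensor factors, write $A=A_1\otimes A'$ with $A_1\in\{X,Y,Z\}$. The $2^{L+1}$ matrices
\[
E_i=Z^{\otimes(i-1)}\otimes Y\otimes I^{\otimes(\kappa-1-i)},\qquad1\le i\le\kappa-1,
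\]
are antisymmetric and anticommute pairwise. If at least $2^L$ of them anticommute with $A'$, take the $Q_e$ among the corresponding matrices $I\otimes E_i$. Otherwise at least $2^L$ of them commute with $A'$. Then take the $Q_e$ among the corresponding matrices $V\otimes E_i$, where $V\in\{X,Z\}$ anticommutes with $A_1$. This proves the claim.

\paragraph{Removing one basis element.}
Put $Q_0=I$ and $O_A=\sum_e\phi_eQ_e$. For $e\ne e'$ we have $Q_eQ_{e'}^T+Q_{e'}Q_e^T=0$. Hence $O_AO_A^T=\sum_e\phi_e^2\,I=I$. By the orthogonality of the $\phi_e$,
\[
\Phi_A(C):=\E[O_ACO_A^T]=\sum_e\E[\phi_e^2]\,Q_eCQ_e^T .
\]
So the linear map $\Phi_A$ sends each element of $\Gc$ to a multiple of itself. It fixes $I$, and $\Phi_A(A)=\frac12A-\frac12A=0$.

\paragraph{Removing all of them.}
Fix $A_0\in\Gc\setminus\{I\}$, and define
\[
O=\big(O_{A_0}A_0O_{A_0}^T\big)\prod_{A\in\Gc\setminus\{I\}}O_A ,
\]
with the product in any fixed order. The bracket uses one group of $L$ variables, and each later factor uses a new group. Thus $\ell=4^\kappa L$, and all frequencies have modulus at most $2\tau\le\tau_1$.

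The bracket is orthogonal, is independent of the other factors, and has mean $\Phi_{A_0}(A_0)=0$. Hence $\E O=0$. The composition of all the maps $\Phi_A$ fixes $I$ and annihilates the rest of $\Gc$, so it equals $C\mapsto2^{-\kappa}\tr(C)I$. Conjugation by the bracket leaves this value unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Let the type be at least $\tau_0>0$. In each part $p$ is known and does not depend on $J$, so Assumption~\ref{as:design}(b) holds with $\zeta=0$ and with weights that the reduction can evaluate.

\begin{proof}[Proof of (i)]
Apply Lemma~\ref{lem:matrix} with $\tau_1<\tau_0$, and let $\mu$ be uniform on $[-1,1]^\ell$. Let $f$ be the $(1,1)$ entry of $O(\x^1)\cdots O(\x^r)$. It is a trigonometric polynomial in $\Hc$. It is pure, because the entries of $O$ have mean zero.

Let $\E_t$ denote integration over block $t$. As a function of that block, $f=\bm u^TO(\x^t)\bm u'$, where the unit vectors $\bm u$ and $\bm u'$ depend only on the other blocks. Hence $\E_tf^2=2^{-\kappa}$ for each $t$. In particular $f\ne0$, and
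\[
f^2-2^{-\kappa}=\prod_{t=1}^r(\mathrm{id}-\E_t)\,(f^2-2^{-\kappa}).
\]
Now $f^2-2^{-\kappa}$ is a finite sum of products of bounded functions of single blocks, and the operator on the right centers every factor. So $f^2-2^{-\kappa}$ is pure. Apply Lemma~\ref{lem:three} with $w=1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $0<\tau<\tau_0$, and put $\theta(\x)=\tau\sum_{i\le\ell}x_i \bmod 2\pi$. For $\x$ uniform on $[-1,1]^\ell$ and $\ell\ge2$, the density of $\theta$ relative to the uniform law on the circle is
\[
\varrho(\theta)=1+2\sum_{m\ge1}\Big(\frac{\sin m\tau}{m\tau}\Big)^\ell\cos m\theta .
\]
By dominated convergence, $2/3\le\varrho\le4/3$ for a large enough $\ell$. Let $\mu$ have density $1/\varrho(\theta(\x))$ relative to the uniform law on the block. Then $\theta$ is uniform under $\mu$, and all conditional densities are at least $1/4$. If $\tau_0>\pi$, we take instead $\tau=\pi$, $\ell=1$ and $\mu$ uniform.

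Let $\Theta=\sum_t\theta(\x^t)$ and $f=\cos\Theta\in\Hc$. Let the noise have the logistic density $g$ of scale $\Lambda=2^{r+3}$. It satisfies $|g'|\le g/\Lambda$ and $|g''|\le g/\Lambda^2$. Expand
\[
g(y-\cos\Theta)=a_0(y)+\sum_{m\ge1}a_m(y)\cos m\Theta .
\]
The second derivative of the left side in $\Theta$ is bounded in modulus by $2/\Lambda$ times the left side. Two integrations by parts give $|a_m(y)|\le4a_0(y)/(\Lambda m^2)$.

Since $\Theta$ is uniform, $a_0$ is the density of $y$, and $F_y=\sum_{m\ge1}(a_m(y)/a_0(y))\cos m\Theta$. Each $\cos m\Theta$ is a signed sum of $2^{r-1}$ products of the mean-zero functions $\cos m\theta(\x^t)$ and $\sin m\theta(\x^t)$. So $F_y$ is pure of mass at most $2^{r+1}\pi^2/(6\Lambda)<1/2$.
\end{proof}

\begin{proof}[Proof of (iii)]
Take $\ell=1$, $\mu$ uniform, $0<\tau<\tau_0$ and $f=1+\frac12\prod_t\sin\tau x^t$. This function is positive on $\Rbb^r$, and it satisfies (H1) and (H2).
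\end{proof}

\subsection{Proofs of Theorem~\ref{thm:needed} and Theorem~\ref{thm:lp}(ii)}

Let $\ell=1$, let $\psi$ have mean zero and $|\psi|\le1$ under $\mu$, and put $F=\frac12\prod_t\psi(x^t)$. The response $y\in\{\pm1\}$ with conditional mean $F$ satisfies (H2), with $F_y=yF$. Taking $\mu$ standard normal and $\psi(u)=\sin\tau u$ with $0<\tau<\tau_0$ proves Theorem~\ref{thm:lp}(ii).

In Theorem~\ref{thm:needed}, the space $\Hc$ contains all polynomials. Taking $\mu$ uniform and $\psi(u)=u$ proves part (i). The ratio $1+F$ proves part (ii).

For part (iii), let $\ell=2$. Put $g(\x)=(1+\eta x_2)Q(x_1)$, where $\eta>0$ is small and $Q$ is a Taylor polynomial of $e^{\mathrm i\pi x_1}$. Consider the functions
\begin{equation}\label{eq:ab}
|g|^a(g/|g|)^b,\qquad a\in\{-2,\ldots,2\},\quad b\in\{1,\ldots,4\}.
\end{equation}
Let $\bm u$ be the vector whose entries are the constant $1$ and the real and imaginary parts of \eqref{eq:ab}. Fix $\eta$, and let the degree of $Q$ grow. The functions \eqref{eq:ab} converge uniformly on $[-1,1]^2$ to $(1+\eta x_2)^ae^{\mathrm ib\pi x_1}$. The entries of the limit of $\bm u$ are linearly independent, and their means under the uniform law form the vector $\bm e_1=(1,0,\ldots,0)^T$. So, with expectations under the uniform law,
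\[
\bm\lambda=(\E\bm u\bm u^T)^{-1}(\bm e_1-\E\bm u)\to\bm0 .
\]
Let $\mu$ have density $1+\bm\lambda^T\bm u$ relative to the uniform law. Choose first $\eta$ small and then the degree large, so that this density lies in $[0.95,1.05]$ and $\big||g|^{-2}-1\big|\le1/(r4^{r+1})$. Then $\int\bm u\,d\mu=\bm e_1$. Thus $\mu$ is a probability measure under which all the functions \eqref{eq:ab} have mean zero.

Write $\prod_tg(\x^t)=\rho e^{\mathrm i\Theta}$ with $\rho>0$. Every function $\rho^a\cos b\Theta$, with $a$ and $b$ as in \eqref{eq:ab}, is pure. Define the polynomial $f$ and the density $w$ by
\[
f=\rho\cos\Theta,\qquad w=1+2(\rho^{-2}-1)\cos2\Theta .
\]
With $\phi=(g/|g|)^2$, we have
\[
w-1=2\operatorname{Re}\Big[\prod_t(|g|^{-2}\phi)(\x^t)-\prod_t\phi(\x^t)\Big].
\]
The difference telescopes into $r$ products of mean-zero factors. In each product, one factor is $(|g|^{-2}-1)\phi$ and the others have modulus at most $2$. So $w-1$ is pure of mass at most $r4^r\sup\big||g|^{-2}-1\big|\le1/4$. Moreover,
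\begin{align*}
wf&=\rho^{-1}\cos\Theta+(\rho^{-1}-\rho)\cos3\Theta,\\
w\big(f^2-\tfrac12\big)&=\big(2-\rho^{-2}-\tfrac12\rho^2\big)\cos2\Theta+\tfrac12(1-\rho^2)\cos4\Theta .
\end{align*}
Both functions are pure, so Lemma~\ref{lem:three} gives (H2). The polynomial $f$ is pure and $f(\bm0)=1$, so (H1) holds.

Finally, $w\in[3/4,5/4]$. As a function of any one coordinate, the joint density of the covariates therefore varies by a factor of at most $(5/3)(1.05/0.95)<2$. Hence all conditional densities are at least $1/4$. \qed

\end{document}
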